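# One Shift Homotopy Connects All Stationary H² Reduced Order Models of a Generic Plant

Claude

*Autonomous unpublished manuscript*

*For a generic plant, continuation in the complex shift A − εI carries any stationary reduced order model to any other, including the optimal one.*

**Key Words**—H² optimal model order reduction; monodromy; optimal projection equations; probability-one homotopy.

**Abstract**—A homotopy used for the optimal projection equations replaces the plant matrix $A$ by $A-\epsilon I$. This paper asks which solutions that one-parameter family connects. For a generic plant of order $n$, with any numbers of inputs and outputs and any reduced order $r<n$, the regular solutions (those in which no two reduced poles sum to zero) form a single irreducible curve over the complex $\epsilon$-plane. Hence any stationary model can be continued to the global optimum along a closed path of complex shifts. Real shifts that keep the plant stable do not suffice. The number of sheets of the curve is found in two multivariable cases. It is $\sum_{j=0}^r\binom{n-r-1+j}{j}3^j$ for one input and several outputs, and $(5^n-1)/4$ for several inputs, several outputs and $r=n-1$.

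## 1. INTRODUCTION

The first order conditions for H² optimal model order reduction are the optimal projection equations (Hyland and Bernstein, 1985). They can have several real solutions and many complex ones. A local method finds one solution and says nothing about the others.

Homotopy methods for these equations were developed in (Žigić *et al.*, 1993) and analyzed in (Wang *et al.*). One of the homotopies in Section 5.4 of the latter paper leaves $B$ and $C$ alone and starts from $A-\epsilon I$. Under hypotheses on this start system, every isolated solution is shown there to be the end of some path in complex projective space. To use that result one needs all the start solutions, and finding them is the same problem for another plant. In practice one real curve is tracked from one start solution.

Methods that find all solutions are available for single-input single-output (SISO) plants ((Hanzon *et al.*, 2007), (Plestenjak and Vermeersch, 2026)). For a generic SISO plant the number of complex solutions was recently shown to be $\sum_{j=0}^r\binom{n-r-1+j}{j}2^j$ (Lagauw *et al.*, 2026). I know of no corresponding count for multivariable plants.

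The question studied here is whether one start solution and the single parameter $\epsilon$ already give access to every solution. Generating solutions by tracking loops in parameter space is a standard technique (Duff *et al.*, 2019). Its usual justification requires the whole parameter space or a generic line in it. The shift moves along one very special line through each plant, and special lines can be useless: rescaling $A$ or $B$, for example, never changes one solution into another. Theorem 4.1 shows that the shift connects all regular solutions of a generic plant, in all dimensions. The proof rests on the fact that a shift can move each pole of the plant, in turn, to the origin.

Section 2 states the problem, and Section 3 parametrizes the variety of all solutions. Section 4 proves the connectedness theorem, derives a probability-one algorithm, and gives two counterexamples to stronger statements. Section 5 counts the solutions in two multivariable cases. Section 6 concludes.

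## 2. H² OPTIMAL MODEL ORDER REDUCTION

Let $(A,B,C)$ be a real, stable, minimal plant with $n$ states, $m$ inputs and $l$ outputs, and let $1\le r<n$. The problem is to minimize

$$J=\|C(sI-A)^{-1}B-C_1(sI-A_1)^{-1}B_1\|_2^2$$

over stable triples $(A_1,B_1,C_1)$ of order $r$. Positive definite input and output weights can be absorbed into $B$ and $C$.

A *stationary model* is a real, stable, minimal triple, up to similarity, at which the gradient of $J$ vanishes. A global minimizer exists and is a stationary model (Baratchart, 1986).

From now on all matrices may be complex. Transposes are never conjugated.

**Definition 2.1.** Let $\hat Q,\hat P$ be symmetric $n\times n$ matrices with

$$\operatorname{rank}\hat Q=\operatorname{rank}\hat P=\operatorname{rank}\hat Q\hat P=r,$$

and let $\tau$ be the projection onto $\operatorname{range}\hat Q$ along $\ker\hat P$. The pair is a *solution* if

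$$\tau[A\hat Q+\hat QA^T+BB^T]=0,\qquad [A^T\hat P+\hat PA+C^TC]\tau=0. \tag{2.1}$$

Its reduced model $(A_1,B_1,C_1)$ is the compression of the plant by $\tau$. The solution, or the matrix $A_1$, is *regular* if $A_1$ and $-A_1$ have no common eigenvalue.

Every stationary model is the reduced model of a solution (Hyland and Bernstein, 1985). That solution is regular because $A_1$ is stable. The variables $W_1,U_1,\Sigma$ of (Wang *et al.*) are factors of $\hat Q$ and $\hat P$. Working with the pair removes the freedom in choosing those factors.

The *shift homotopy* is (2.1) for the plants $(A-\epsilon I,B,C)$, $\epsilon\in\mathbf C$.

A statement holds for a *generic* plant if it holds outside a proper algebraic subset of the space of complex triples. It then holds for almost every real plant.

A generic plant is similar to one with $A=\operatorname{diag}(a)$, so it suffices to work in the affine space

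$$\mathcal P=\{(a,B,C)\}=\mathbf C^{n(1+m+l)}.$$

The $i$th *mode* consists of $a_i$, row $b_i^T$ of $B$, and column $c_i$ of $C$.

## 3. THE VARIETY OF REGULAR SOLUTIONS

### 3.1. Parametrization and irreducibility

Let $\mathcal X=\mathcal X_{n,r}$ be the set of tuples $x=(A_1,B_1,C_1,A_2,B_2,C_2)$, formed from triples of orders $r$ and $n-r$, such that $A_1$ is regular and the solutions of

$$A_1Q_1+Q_1A_1^T+B_1B_1^T=0,\qquad A_1^TP_1+P_1A_1+C_1^TC_1=0 \tag{3.1}$$

are invertible. This is a nonempty Zariski open subset of an affine space. Put

$$A(x)=\begin{pmatrix}A_1&-P_1^{-1}C_1^TC_2\\-B_2B_1^TQ_1^{-1}&A_2\end{pmatrix},\quad B(x)=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad C(x)=\begin{pmatrix}C_1&C_2\end{pmatrix}. \tag{3.2}$$

The first lemma merely rewrites (2.1) in block form. For a related description of the error at a stationary model, see (Baratchart and Olivi, 1998).

**Lemma 3.1.** A pair $(\hat Q,\hat P)$ is a regular solution if and only if, in some basis, the plant has the form (3.2) with $x\in\mathcal X$, $\hat Q=\operatorname{diag}(Q_1,0)$ and $\hat P=\operatorname{diag}(P_1,0)$.

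*Proof.* In a basis where $\tau=\operatorname{diag}(I,0)$, symmetry gives $\hat Q$ and $\hat P$ the stated form, with $Q_1,P_1$ invertible. Equations (2.1) then consist of (3.1) and

$$A_{21}Q_1+B_2B_1^T=0,\qquad P_1A_{12}+C_1^TC_2=0.$$

Q. E. D.

Let $\mathcal Z$ be the variety of all $(a,B,C,\hat Q,\hat P)$ for which the $a_i$ are distinct and $(\hat Q,\hat P)$ is a regular solution. Let $\pi:\mathcal Z\to\mathcal P$ be the projection. Define

$$\widetilde{\mathcal Z}=\widetilde{\mathcal Z}_{n,r}=\{(x,T)\in\mathcal X\times GL_n:\ TA(x)T^{-1}\text{ is diagonal with distinct entries}\}.$$

By Lemma 3.1, the change of basis $T$ maps $\widetilde{\mathcal Z}$ onto $\mathcal Z$, with fibers $GL_r\times GL_{n-r}$. For purposes of induction $r=0$ is allowed, with $\hat Q=\hat P=0$.

**Lemma 3.2.** $\widetilde{\mathcal Z}$ is smooth and irreducible. Hence $\mathcal Z$ is irreducible, and $\dim\mathcal Z=\dim\mathcal P$.

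*Proof.* Let $\mathcal X^*\subset\mathcal X$ be the set where $A(x)$ has distinct eigenvalues. The orderings of the eigenvalues form an unramified covering of $\mathcal X^*$, and $\widetilde{\mathcal Z}$ is a $(\mathbf C^*)^n$-bundle over that covering. This gives smoothness and the dimension. It remains to show that loops in $\mathcal X^*$ produce every permutation of the eigenvalues.

When $B_2=0$, the spectrum of $A(x)$ is the union of the spectra of $A_1$ and $A_2$. These matrices range over a Zariski open set, so loops with $B_2=0$ produce $S_r\times S_{n-r}$. This settles $r=0$.

For $r\ge1$, take $A_1$ diagonal with distinct negative entries. Take $B_1=\mathbf 1e_1^T$ and $C_1=e_1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Then $Q_1=P_1$ is positive definite, and

$$h(s)=\mathbf 1^TQ_1^{-1}(sI-A_1)^{-1}Q_1^{-1}\mathbf 1$$

is nonzero and strictly proper. So $h$ has a pole at an eigenvalue of $A_1$.

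Take $A_2=\operatorname{diag}(\mu_1,\dots,\mu_{n-r})$ with generic entries, $B_2=te_1e_1^T$ and $C_2=e_1e_1^T$. The eigenvalues of $A(x)$ are $\mu_2,\dots,\mu_{n-r}$ and the roots of

$$\det(sI-A_1)\,(s-\mu_1-t\,h(s)).$$

The curve $t=(s-\mu_1)/h(s)$ is irreducible. Over $t=0$ it contains both $\mu_1$ and an eigenvalue of $A_1$. Some loop in $t$ therefore carries the first to the second while fixing $\mu_2,\dots,\mu_{n-r}$. Together with $S_r$ this permutation generates $S_{r+1}$, and with $S_{n-r}$ it generates $S_n$. Q. E. D.

### 3.2. A mode at the origin

The Gramians blow up when a reduced pole tends to zero, but the plant (3.2) does not. The following lemma makes this precise and is the key to Theorem 4.1.

**Lemma 3.3.** Let $r\ge1$, $1\le i\le n$ and $\widetilde{\mathcal Z}'=\widetilde{\mathcal Z}_{n-1,r-1}$. There are a smooth variety $\Theta$ (possibly disconnected) and a morphism $\psi:\Theta\to\mathcal P$ with the following properties.

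1. On a dense open subset of $\Theta$, $\psi$ factors through a morphism to $\widetilde{\mathcal Z}$.
2. A dense open subset of $\mathbf C^m\times\mathbf C^l\times\widetilde{\mathcal Z}'$ maps into $\Theta$, in such a way that $\psi(b,c,z')$ is the plant of $z'$ with the mode $(0,b,c)$ inserted in position $i$.

*Proof.* For $\theta=(\eta,b,c,x')$ with $\eta\in\mathbf C$ and $x'\in\mathcal X_{n-1,r-1}$, form $x(\theta)$ from $x'$ by replacing its first triple with

$$A_1=\operatorname{diag}(\eta,A_1'),\qquad B_1=\begin{pmatrix}b^T\\B_1'\end{pmatrix},\qquad C_1=\begin{pmatrix}c&C_1'\end{pmatrix}.$$

Solving (3.1) gives $Q_1^{-1}=M^{-1}\operatorname{diag}(\eta,I)$, where

$$M=\begin{pmatrix}-b^Tb/2&\eta u^T\\u&Q_1'\end{pmatrix},\qquad u=-(A_1'+\eta I)^{-1}B_1'b.$$

The matrix $A_1'$ is regular, hence invertible. If $b^Tb\ne0$, it follows that $Q_1^{-1}$ extends across $\eta=0$ with value $\operatorname{diag}(0,Q_1'^{-1})$. The same holds for $P_1^{-1}$ if $c^Tc\neq0$. By (3.2), $A(x(\theta))$ extends with value $\operatorname{diag}(0,A(x'))$.

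Let $\Theta$ consist of the pairs $(\theta,T)$ such that

- $A_1'+\eta I$, $M$, and the counterpart of $M$ for $P_1$ are invertible;
- $TA(x(\theta))T^{-1}$ is diagonal with distinct entries.

Let $\psi(\theta,T)$ be the diagonalized plant. As in Lemma 3.2, $\Theta$ is a torus bundle over an unramified covering of an open subset of affine space. So it is smooth, and the set $\eta\ne0$ is dense in it. On that set $x(\theta)\in\mathcal X$, which proves (1).

For (2), send $(b,c,(x',T'))$ to the point with $\eta=0$ and $T=\Pi\operatorname{diag}(1,T')$. Here $\Pi$ is the permutation that moves the first coordinate to position $i$. Q. E. D.

**Corollary 3.4.** Over a dense Zariski open set $\mathcal P^0\subset\mathcal P$, the map $\pi$ is an unramified covering of finite degree $N=N(n,r,m,l)\ge1$.

*Proof.* By Lemma 3.2 it suffices to show that $\pi$ has dense image. This is clear for $r=0$. For $r\ge1$, Lemma 3.3 and induction show that the closure of the image contains the hyperplane $a_1=0$. The closure is irreducible and also contains points with $a_1\neq0$, so it is $\mathcal P$. Q. E. D.

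*Remark 3.4.1.* Suppose that an irreducible variety maps to a space of plants of the same dimension, and fix a nonempty Zariski open subset of it. The complement has smaller dimension. Hence all points over a generic plant lie in the open subset.

## 4. CONNECTEDNESS OF THE SHIFT HOMOTOPY

### 4.1. The zero set is one curve

**Theorem 4.1.** Let $1\le r<n$ and $m,l\ge1$. For a generic plant $(A,B,C)$ there is a finite set $\mathcal E\subset\mathbf C\setminus\{0\}$ such that the following hold.

1. For $\epsilon\notin\mathcal E$, the plant $(A-\epsilon I,B,C)$ has exactly $N$ regular solutions, and they are locally holomorphic in $\epsilon$.
2. The set of all $(\epsilon,\hat Q,\hat P)$ with $(\hat Q,\hat P)$ a regular solution for $(A-\epsilon I,B,C)$ is an irreducible algebraic curve.
3. Given any regular solution at some $\epsilon_0\notin\mathcal E$ and any regular solution at $0$, there is a path from $\epsilon_0$ to $0$ in $\mathbf C\setminus\mathcal E$ along which the first continues to the second.

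*Proof.* Let $\mathcal Y$ be the quotient of $\mathcal P$ by shifts. It is the affine space with coordinates $a_j-a_1$ $(j\ge2)$, $B$ and $C$. The sets in (2) are the fibers of $\mathcal Z\to\mathcal Y$.

Let $\mathbb K=\mathbf C(\mathcal Y)$, and let $\mathbb L$ be the algebraic closure of $\mathbb K$ in $\mathbf C(\mathcal Z)$. Bertini's first theorem says that if $\mathbb L=\mathbb K$, then the fibers over a dense open subset of $\mathcal Y$ are irreducible (Shafarevich, 2013, Chapter 2, Section 6.3). Steps 1–3 prove that $\mathbb L=\mathbb K$.

Let $g\in\mathbb L$. After multiplying $g$ by a polynomial on $\mathcal Y$, its monic minimal polynomial $p$ over $\mathbb K$ has polynomial coefficients. A rational function on a smooth variety that satisfies a monic equation with regular coefficients is regular. Thus $g$ is regular on $\widetilde{\mathcal Z}$.

For each entry $v$ of $B$ or $C$, the derivation $\partial_v$ of $\mathbb K$ extends uniquely to every algebraic extension of $\mathbb K$. These extensions commute.

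*Step 1: a power of each $\partial_v$ annihilates $g$.* Let $v$ belong to mode $i$, and take $\Theta$ from Lemma 3.3. By part (1) of that lemma, $g$ pulls back to a dense open subset of $\Theta$. It satisfies $p=0$ there, and the coefficients of $p$ are regular on all of $\Theta$. So $g$ extends regularly to $\Theta$.

By part (2), restriction gives a root

$$g_0\in\mathbb F(b,c),\qquad \mathbb F=\mathbf C(\widetilde{\mathcal Z}'),$$

of $p$. Every shift class contains exactly one plant with $a_i=0$. Together with Corollary 3.4 for $(n-1,r-1)$, this shows that the map $(b,c,z')\mapsto\mathcal Y$ has dense image. Hence $\mathbb K$ is a subfield of $\mathbb F(b,c)$. In this embedding $b_i=b$, $c_i=c$, and all other coordinates of $\mathcal Y$ lie in $\mathbb F$.

The element $g_0$ is integral over the polynomial ring $\mathbb F[b,c]$, so it belongs to that ring. A power of $\partial_v$ therefore annihilates $g_0$.

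Since $p$ is irreducible, there is a $\mathbb K$-isomorphism $\mathbb K(g)\to\mathbb K(g_0)$ sending $g$ to $g_0$. It commutes with $\partial_v$ by uniqueness of extension. So the same power of $\partial_v$ annihilates $g$.

*Step 2: reduction to functions of the poles.* By Step 1, $g$ is a polynomial in the entries of $B$ and $C$ whose coefficients lie in $\mathbb L$ and are annihilated by every $\partial_v$. Indeed, the nonzero derivatives of $g$ of highest total order are annihilated by every $\partial_v$. Subtract the corresponding Taylor terms and repeat.

Let $\gamma$ be one of these coefficients. Applying $\partial_v$ to its monic minimal equation gives an equation of lower degree, which must be trivial. So the minimal polynomial of $\gamma$ has coefficients in

$$\mathbb K_0=\mathbf C(a_2-a_1,\dots,a_n-a_1).$$

*Step 3: $\gamma\in\mathbb K_0$.* After clearing denominators, $\gamma$ is regular on $\widetilde{\mathcal Z}$. Evaluate it at $T=I$ and

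$$x(a)=\big(\operatorname{diag}(a_1,\dots,a_r),\ \mathbf 1e_1^T,\ e_1\mathbf 1^T,\ \operatorname{diag}(a_{r+1},\dots,a_n),\ 0,\ 0\big).$$

For generic $a$ this point lies in $\widetilde{\mathcal Z}$, because $Q_1$ and $P_1$ are Cauchy matrices. Also $A(x(a))=\operatorname{diag}(a)$. Thus the minimal polynomial of $\gamma$ has a root in $\mathbf C(a)=\mathbb K_0(a_1)$.

The field $\mathbb K_0$ is algebraically closed in $\mathbb K_0(a_1)$, so that polynomial is linear. Hence $g\in\mathbb K$, and $\mathbb L=\mathbb K$.

*Step 4: conclusion.* Take a plant in $\mathcal P^0$ whose shift class has an irreducible fiber. Let $\mathcal E$ be the finite set of shifts that move it out of $\mathcal P^0$. Then (1) and (2) hold. The part of the curve over $\mathbf C\setminus\mathcal E$ is Zariski open in an irreducible curve, hence path connected. It is also a covering space of $\mathbf C\setminus\mathcal E$. This proves (3). Q. E. D.

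Random loops, as used in (Duff *et al.*, 2019), can therefore be confined to the shift.

**Corollary 4.2.** Fix a probability distribution on $\mathbf C$ with everywhere positive density. Starting from any regular solution of a generic plant, draw $\epsilon_1,\epsilon_2$ independently, continue the solution around the triangle $0\to\epsilon_1\to\epsilon_2\to0$, and repeat from the solution obtained. With probability one, no triangle meets $\mathcal E$ and every regular solution is visited. In particular, for almost every real stable plant the process visits the global minimizer.

*Proof.* A triangle meets the finite set $\mathcal E$ with probability zero. Every loop at $0$ in $\mathbf C\setminus\mathcal E$ is homotopic to a polygon with vertices in general position, and hence to a product of such triangles. Moving the vertices of a triangle slightly preserves its homotopy class, so each factor has positive probability. By Theorem 4.1(3), the process is an irreducible Markov chain on $N$ states. Q. E. D.

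### 4.2. Counterexample for real stable shifts

Let $r=1$, $A=\operatorname{diag}(-1,-1000)$ and $B=C^T=(1,5)^T$. The transfer function is

$$G(s)=\frac1{s+1}+\frac{25}{s+1000}.$$

The shifted plant is stable when $\epsilon>-1$. For a model with pole $-\sigma<0$, put $x=\sigma+\epsilon$. With the best residue, the cost is $\|G(\cdot+\epsilon)\|_2^2-2\sigma G(x)^2$. So a stationary model satisfies

$$\epsilon=x+\frac{G(x)}{2G'(x)}.$$

At $x=400$ the right side is about $-136$. No real path of stationary models of stable plants can therefore cross $x=400$. A path starting at any $\epsilon\ge400$ has $x>400$ throughout, even if it is prolonged beyond $\epsilon=0$.

For $x\ge400$,

$$\sqrt x\,G(x)\le\frac1{20}+\frac{25}{2\sqrt{1000}}<0.45,$$

whereas $G(1)>0.5$. So such a path never contains the global minimizer for $\epsilon=0$. All the inequalities persist for nearby plants.

### 4.3. Counterexample for a special plant

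Let $r=1$, $A=\operatorname{diag}(-1,-2)$ and $B=C=I$. Both modal truncations solve the shift homotopy, with $\hat Q$ and $\hat P$ rational in $\epsilon$. Analytic continuation thus returns each to itself. At $\epsilon=0$ their costs are $1/4$ and $1/2$, so the second never continues to the optimum. Genericity cannot be dropped from Theorem 4.1.

## 5. THE NUMBER OF SHEETS

Knowing $N$ gives a stopping rule for Corollary 4.2.

**Theorem 5.1.**

1. If exactly one of $m,l$ equals $1$, then
$$N=\sum_{j=0}^r\binom{n-r-1+j}{j}3^j .$$
2. If $m,l\ge2$ and $r=n-1$, then $N=(5^n-1)/4$.

For example, reduction from order $10$ to order $3$ has $799$ regular solutions for a generic SISO plant. It has $2542$ once a second output is added, and further outputs do not change the count.

Both proofs embed the solutions in a system with a known degree bound. They then exhibit that many solutions at a SISO plant, by using the zeros of the errors of models of order at most $r$. Such zeros are known to produce nonminimal critical points in scalar approximation; see (Baratchart and Yattselev, 2009, Proposition 2). The degree calculation in Section 5.2 adapts the method of (Lagauw *et al.*, 2026).

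### 5.1. Preliminaries

Put $\alpha_i=-a_i$ and $\chi(s)=\prod_i(s+\alpha_i)$. Assume that the $\alpha_i^2$ are distinct and nonzero. Define

$$K_{ij}=\frac1{\alpha_i+\alpha_j},\qquad (S_c)_{ij}=K_{ij}b_i^Tb_j,\qquad (S_o)_{ij}=K_{ij}c_i^Tc_j.$$

Write $F^\sharp(s)=F(-s)^T$. The *numerator* of a list of vectors $f_i$ is the polynomial vector

$$F=\chi\sum_i\frac{f_i}{s+\alpha_i}.$$

The function $F^\sharp F/(\chi^\sharp\chi)$ is even and vanishes at infinity. It is therefore determined by its residues at the points $-\alpha_i$, which are

$$\sum_jK_{ij}f_j^Tf_i. \tag{5.1}$$

Suppose that $F$ has at least two components, and put $F_\pm=F_1\pm\sqrt{-1}\,F_2$. Call $F$ *admissible* if $F_+$ has degree $n-1$ and is coprime to $F_+^\sharp$.

**Lemma 5.2.** Fix such an $F_+$, the components $F_3,F_4,\dots$, and an even polynomial $H$ of degree at most $2n-2$. Exactly one $F_-$ of degree less than $n$ satisfies $F^\sharp F=H$, and it depends rationally on the data.

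*Proof.* The equation prescribes $F_+^\sharp F_-+F_+F_-^\sharp$. This expression is a linear map between spaces of dimension $n$. If it vanishes, then $F_+$ divides $F_-$. So $F_-=tF_+$ for a constant $t$, and substitution gives $t=0$. Q. E. D.

The following is the SISO count, with its polynomial identity evaluated at the poles of the plant. The case $\rho=0$ is trivial.

**Theorem 5.3** (Lagauw *et al.*, 2026, Theorems 3.4 and 3.10, Corollary 3.5). Let $0\le\rho<n$. For generic $\alpha_i$ and scalars $c_i$, exactly

$$\nu_\rho=\sum_{j=0}^\rho\binom{n-\rho-1+j}{j}2^j$$

pairs $(p,g)$, with $p$ monic of degree $\rho$ and $\deg g<n-\rho$, satisfy

$$c_i\,\chi'(-\alpha_i)\,p(-\alpha_i)=p(\alpha_i)^2g(-\alpha_i),\qquad i=1,\dots,n. \tag{5.2}$$

As the data vary, the solutions form an irreducible variety.

By Remark 3.4.1, the data can be chosen so that every such pair, for every $\rho$, has two further properties:

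- $\deg g=n-\rho-1$;
- the roots of $p\,g\,\chi$ are simple and nonzero, and have distinct squares.

Fix such data with $b_i=1$, and pad $B$ and $C$ with zeros to $m$ inputs and $l$ outputs. Call the result the *reference plant*. For it, and for all nearby plants, every principal minor of $K$, $S_c$ and $S_o$ is nonzero, by Cauchy's determinant formula.

### 5.2. One input and several outputs

*Proof of Theorem 5.1(1).* By transposition and scaling, take $m=1$, $l\ge2$ and $B=\mathbf 1$. Let $N^*$ denote the claimed sum.

*Reduction to a polynomial.* By Remark 3.4.1, for a generic plant no regular solution has an eigenvalue of $A_1$ in common with $-A$. For regular triples with this property, define $X,Y$ by

$$AX+XA_1^T+BB_1^T=0,\qquad A^TY+YA_1+C^TC_1=0.$$

The cost extends rationally to complex data as

$$J=\operatorname{tr}(CS_cC^T-2CXC_1^T+C_1Q_1C_1^T).$$

Its gradient vanishes exactly when

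$$CX=C_1Q_1,\qquad Y^TB=P_1B_1,\qquad Y^TX=P_1Q_1$$

(Wilson, 1970). If $Q_1,P_1$ are invertible, the last equation gives a basis in which $X=\binom{Q_1}{0}$ and $Y=\binom{P_1}{0}$. In that basis the other four equations say precisely (3.2). So the regular solutions are the critical triples with invertible $Q_1,P_1$, up to similarity.

With one input, $Q_1$ is invertible exactly when $(A_1,B_1)$ is controllable. Such pairs are classified by $q=\det(sI-A_1)$, and regularity means that $q$ is coprime to $q^\sharp$. Put $d_i=q(-\alpha_i)/q(\alpha_i)$. The reproducing kernel formula for the space $\{v/q:\deg v<r\}$ reads

$$(XQ_1^{-1}X^T)_{ij}=K_{ij}(1-d_id_j).$$

This is a rational identity, so it also holds for complex data. Eliminating $C_1=CXQ_1^{-1}$ leaves $J=d^TS_od$.

A variation $\delta q$ changes $d_i$ by $(q\,\delta q^\sharp-q^\sharp\delta q)(\alpha_i)/q(\alpha_i)^2$. By coprimeness, the numerators run through all odd polynomials of degree less than $2r$. Hence $q$ is critical exactly when, for some $h$ of degree less than $n-r$,

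$$S_od=\xi(q,h),\qquad \xi_i=\frac{q(\alpha_i)^2h(\alpha_i^2)}{2\alpha_i\prod_{k\ne i}(\alpha_k^2-\alpha_i^2)}. \tag{5.3}$$

Let $W$ be the numerator of the vectors $d_ic_i$. If all $d_i\ne0$, then by (5.1) condition (5.3) is equivalent to

$$W^\sharp W=h(s^2)\,q\,q^\sharp. \tag{5.4}$$

*The degree.* For $q$ in the projective space $\mathbf P^r$ of polynomials of degree at most $r$, rewrite (5.3) as

$$q(-\alpha_i)=q(\alpha_i)\,\big(S_o^{-1}\xi(q,h)\big)_i,\qquad i=1,\dots,n. \tag{5.5}$$

The right side is cubic in $q$ and linear in $h$. It is injective in $h$ for every $q\neq0$. To see this, suppose that it vanishes, and put $z=S_o^{-1}\xi$. Then $z_i=0$ when $q(\alpha_i)\ne0$, and $(S_oz)_i=0$ otherwise. The principal minors are nonzero, so $z=0$ and $\xi=0$. At least $n-r$ of the numbers $\alpha_i^2$ are then roots of $h$, so $h=0$.

Consequently $E=\mathcal O^n/\mathcal O(-3)^{n-r}$ is a vector bundle of rank $r$ on $\mathbf P^r$. The solutions $q$ of (5.5) are the zeros of a section of $E(1)$.

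This zero set is finite. On a complete curve inside it, the coefficients of $h$ would be regular sections of $\mathcal O(-2)$, hence zero. Then $q$ would vanish at all $n$ points $-\alpha_i$, which is impossible.

The total Chern class of $E$ is $(1-3t)^{-(n-r)}$, where $t$ is the hyperplane class. So the number of zeros, with multiplicity, is

$$\deg c_r(E(1))=\sum_{j=0}^r\deg c_j(E)=N^*$$

(Fulton, 1998, Sections 3.2 and 14.1).

*The reference plant.* Take $\rho\le r$ and a solution $(p,g)$ of (5.2). Write $g=f^\sharp g_0$ with $f$ monic of degree $r-\rho$, and put $q=pf$. By (5.2), $W=p^\sharp fg_0$. So (5.4) holds with $h(s^2)=g_0g_0^\sharp$.

Different choices give different $q$, since $q$ determines $W$ and $f=\gcd(q,W)$. With $i=r-\rho$, the number of choices is

$$\sum_{\rho=0}^r\nu_\rho\binom{n-\rho-1}{r-\rho}=\sum_{i+j\le r}\binom{n-r-1+i+j}{i+j}\binom{i+j}{j}2^j=N^*.$$

These are therefore all the zeros, and each is simple.

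Every nearby plant also has exactly $N^*$ zeros. At each of them, $q$ has degree $r$ and is coprime to $q^\sharp$, all $q(\pm\alpha_i)$ are nonzero, and $W$ is admissible.

*Regularity.* By Lemma 5.2, the tuples $(\alpha,q,h,W)$ that satisfy (5.4) and these open conditions form an irreducible variety. Its dimension is $n+nl$, the same as that of the space of plants with $B=\mathbf 1$.

Invertibility of $P_1$ is an open condition on this variety. It holds somewhere, because a generic plant near the reference plant has a regular solution (Corollary 3.4). By Remark 3.4.1, it holds at all $N^*$ zeros of a generic nearby plant. Thus $N=N^*$. Q. E. D.

### 5.3. Reduction by one state

*Proof of Theorem 5.1(2).* Let $r=n-1$. In the basis of Lemma 3.1, the two brackets in (2.1) are $\operatorname{diag}(0,B_2B_2^T)$ and $\operatorname{diag}(0,C_2^TC_2)$. For a generic plant both have rank one, by Remark 3.4.1.

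Write them in modal coordinates as $dd^T$ and $ee^T$. With $\circ$ denoting the entrywise product,

$$\hat Q=S_c-K\circ dd^T,\qquad \hat P=S_o-K\circ ee^T. \tag{5.6}$$

Equations (2.1) become $\hat Qe=0$ and $\hat Pd=0$, that is,

$$S_ce=d\circ y,\qquad S_od=e\circ y,\qquad y=K(d\circ e). \tag{5.7}$$

Each regular solution gives exactly four nonzero solutions $(\pm d,\pm e)$ of (5.7). Conversely, a solution of (5.7) with $d,e\ne0$ gives a regular solution through (5.6) whenever the rank and regularity conditions hold. These conditions are open.

*The degree.* Introduce $d_i^*=e_iy_i$, $e_i^*=d_iy_i$ and $y_i^*=d_ie_i$. For each $i$, these equations define a threefold in $\mathbf C^6$. Its degree is $5$, the normalized volume of the unit cube with the corner $(1,1,1)$ cut off (Kouchnirenko, 1976).

System (5.7) is the intersection of the product of these $n$ threefolds with the linear space

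$$e^*=S_ce,\qquad d^*=S_od,\qquad y=Ky^*.$$

By Bézout's theorem, it has at most $5^n$ isolated solutions.

For a plant near the reference plant, the solution set is bounded and hence finite. Otherwise, normalize an unbounded sequence of solutions in $\mathbf C^{6n}$ and pass to a nonzero limit. If $d_i\neq0$ in the limit, then $e_i=y_i^*/d_i$ and $y_i=e_i^*/d_i$ were bounded along the sequence, so $d_i^*=0$ in the limit. The limit therefore satisfies $d_i(S_od)_i=0$ for all $i$, and the principal minors force $d=0$. The same argument gives $e=0$ and $y^*=0$. So the limit is zero, a contradiction.

*The reference plant.* Let $U,V,W$ be the numerators of the lists $e_ib_i$, $d_ie_i$ and $d_ic_i$, respectively. If all $d_i,e_i\ne0$, then by (5.1) system (5.7) is equivalent to

$$U^\sharp U=V^\sharp V=W^\sharp W. \tag{5.8}$$

Take $\rho<n$, a solution $(p,g)$ of (5.2), and a factorization $g=f_0f_1f_2$ with $f_1,f_2$ monic. Set

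$$U=p^\sharp f_0f_1f_2^\sharp,\qquad V=pf_0f_1^\sharp f_2^\sharp,\qquad W=p^\sharp f_0f_1^\sharp f_2.$$

These satisfy (5.8), and $UW/V=(p^\sharp)^2g/p$. By (5.2), they are the numerators belonging to

$$e_i=\frac{U(-\alpha_i)}{\chi'(-\alpha_i)},\qquad d_i=\frac{V(-\alpha_i)}{U(-\alpha_i)}.$$

Comparing the roots of $U,V,W$ recovers $p$, $f_1$ and $f_2$. So different choices give different classes $(\pm d,\pm e)$. The number of choices is

$$\sum_{\rho=0}^{n-1}\nu_\rho\,3^{n-1-\rho}=\sum_{i+j\le n-1}\binom{i+j}{j}3^i2^j=\frac{5^n-1}4.$$

Counting the signs and the zero solution, the reference plant has exactly $5^n$ solutions of (5.7).

Isolated solutions of a square system persist under perturbation, so every nearby plant also has exactly $5^n$. At each nonzero one, all $d_i,e_i$ are nonzero, and $U,W$ are admissible.

*Regularity.* By Lemma 5.2, the tuples $(\alpha,e,U,V,W)$ that satisfy (5.8) and these open conditions form an irreducible variety of dimension $n(1+m+l)$. Each tuple determines $d$, $B$ and $C$.

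The regular solutions form an open subset of this variety, which is nonempty by Corollary 3.4. By Remark 3.4.1, all $5^n-1$ nonzero solutions for a generic nearby plant are regular. Division by four completes the proof. Q. E. D.

## 6. CONCLUSIONS

For a generic plant of any dimensions, the regular solutions of the optimal projection equations are the branches of a single algebraic function of the shift $\epsilon$. One stationary model is therefore enough to generate all the others, and random loops in $\epsilon$ do so with probability one. The same cannot be achieved with real shifts that preserve stability, and the conclusion can fail for special plants.

The number of branches was determined when the plant has one input and several outputs (or the reverse), and when one state is removed from a plant with several inputs and outputs. It is not determined here for $m,l\ge2$ and $r<n-1$. The monodromy group was shown to be transitive but was not identified, and no bound was obtained on the number of random loops required.

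## REFERENCES

Baratchart, L. (1986). Existence and generic properties of L² approximants for linear systems. *IMA J. Math. Control Inform.*, **3**, 89–101.

Baratchart, L. and M. Olivi (1998). Critical points and error rank in best H² matrix rational approximation of fixed McMillan degree. *Constr. Approx.*, **14**, 273–300.

Baratchart, L. and M. Yattselev (2009). Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in L² of the circle. arXiv:0909.0461.

Duff, T., C. Hill, A. Jensen, K. Lee, A. Leykin and J. Sommars (2019). Solving polynomial systems via homotopy continuation and monodromy. *IMA J. Numer. Anal.*, **39**, 1421–1446.

Fulton, W. (1998). *Intersection Theory*, 2nd ed. Springer, Berlin.

Hanzon, B., J. M. Maciejowski and C. T. Chou (2007). Optimal H2 order-one reduction by solving eigenproblems for polynomial equations. arXiv:0706.1862.

Hyland, D. C. and D. S. Bernstein (1985). The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Contr.*, **AC-30**, 1201–1211.

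Kouchnirenko, A. G. (1976). Polyèdres de Newton et nombres de Milnor. *Invent. Math.*, **32**, 1–31.

Lagauw, S., L. Kayser and B. De Moor (2026). Porteous meets Walsh: counting critical points for H₂-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

Plestenjak, B. and C. Vermeersch (2026). Homotopy for rectangular multiparameter eigenvalue problems. arXiv:2610.15040.

Shafarevich, I. R. (2013). *Basic Algebraic Geometry 1*, 3rd ed. Springer, Heidelberg.

Wang, Y., D. S. Bernstein and L. T. Watson. Convergence theory of probability-one homotopies for model order reduction. Manuscript.

Wilson, D. A. (1970). Optimum solution of model-reduction problem. *Proc. IEE*, **117**, 1161–1165.

Žigić, D., L. T. Watson, E. G. Collins, Jr. and D. S. Bernstein (1993). Homotopy approaches to the H² reduced order model problem. *J. Math. Systems, Estimation, Control*, **3**, 173–205.
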